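# OPTIMAL SIMULATION BUDGETS FOR MEAN-VARIANCE PORTFOLIOS OF DERIVATIVE SECURITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how much simulation mean-variance optimization requires when the returns of $K\ge2$ assets are conditional expectations. We assume bounded kurtosis and a nonsingular covariance matrix of the simulated payoffs. Given finite bounds on the noise-to-signal ratios, we construct an unbiased estimator of the return covariance matrix whose relative mean squared error has minimax order for budgets above an explicit threshold. We then find the minimax budget for computing an $\varepsilon$-optimal portfolio with probability $1-\delta$, for small $\varepsilon$ and $\delta$, given bounds on the optimal utility and on the payoff noise of the optimal portfolio. This result covers every closed convex feasible set that contains the origin and has interior points, and it allows a singular return covariance matrix. The lower bounds hold for all adaptive procedures, and the upper bounds match them up to a universal multiple of the kurtosis bound.

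## 1 INTRODUCTION

The mean-variance (MV) model of Markowitz (1952) takes the mean and covariance matrix of asset returns as inputs. For derivative securities, the return over a risk horizon is a conditional expectation of later cash flows, so these inputs often require two levels of simulation. Derivatives on a common underlying asset can also be nearly redundant, which makes portfolio problems ill-conditioned (Alexander et al. 2006).

Wang et al. (2023), building on Goda (2017), estimated the covariance matrix from two payoffs per scenario. They proved unbiasedness, consistency and asymptotic normality, and showed that the sample-based optimal value converges. Their results do not say how large a budget is needed or whether the design is efficient. Sun et al. (2011) optimized the inner sample size of an unbiased estimator for a single asset. Zhang and Chen (2026) studied bias correction and budget allocation for the same scalar quantity. Fan et al. (2018) analyzed related matrix estimators in high dimensions for given designs.

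The MV problem is also an instance of conditional stochastic optimization. Hu, Chen, and He (2020) bounded the sample complexity of sample average approximation for this class. Hu, Zhang, et al. (2020) analyzed biased gradient methods and gave lower bounds for a biased oracle. Hu et al. (2021) obtained multilevel methods with cost of order $\varepsilon^{-1}$ for strongly convex problems and $\varepsilon^{-2}$ for convex ones, up to logarithms. Goda and Kitade (2023) constructed unbiased gradient estimators. These two exponents are therefore known. The constants in such bounds, however, depend on curvature and gradient variance, and do not identify the optimal dependence on the number of assets or on the inner noise.

In this paper, we determine that dependence. Let $a_1\ge\dots\ge a_K$ bound the eigenvalues of the inner noise covariance relative to the return covariance. Let $\theta$ bound twice the optimal utility, and let $\nu\le a_1\theta$ bound the inner noise variance of the optimal portfolio. Under the kurtosis, nonsingularity and feasibility assumptions of Section 2, for $\varepsilon\le\theta/64$ and $\delta\le1/10$, the minimax budget has order

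$$
B=\frac1\varepsilon\Big(\sum_{k=1}^K w_k+w_1\log\frac1\delta\Big),\qquad
w_k=\nu+(1+\theta)\Big(1+\min\Big\{a_k,\frac\nu\varepsilon\Big\}\Big).\tag{1}
$$

The upper and lower bounds differ only by a universal multiple of the kurtosis bound. For finite $a_k$, we also strengthen the unbiasedness theorem of Wang et al. (2023) to a minimax theorem. In both problems, their estimator can lose an arbitrarily large factor. To our knowledge, these matching bounds are new.

Several ingredients are borrowed. Gradients built from two independent noisy copies appear in Cesa-Bianchi et al. (2011). Separate samples for gradient and Hessian appear in Byrd et al. (2011), and Newton steps with decreasing regularization in Marteau-Ferey et al. (2019). We use the robust estimators of Lugosi and Mendelson (2019) and Depersin (2020), and standard testing inequalities (Tsybakov 2009). Our contribution is the allocation of simulation effort and the models showing that its cost cannot be reduced.

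Section 2 sets up the problem, and Section 3 presents the method and the main theorems. Section 4 gives a version that needs only averages and convex programs. Section 5 works out examples, and Section 6 concludes. Proofs are collected in the appendix.

## 2 PROBLEM FORMULATION

Let $X$ be the scenario at the risk horizon, and let $Y\in\mathbb R^K$, $K\ge2$, be the simulated payoffs expressed as excess returns. Write

$$
r(X)=\mathrm E[Y\mid X],\qquad \mu=\mathrm E[Y],\qquad \Sigma=\mathrm{Cov}(r(X)),\qquad \Gamma=\mathrm{Cov}(Y-r(X)).
$$

For a positive semidefinite (PSD) matrix $S$, let $\|z\|_S^2=z^\top Sz$. The investor solves

$$
u^*=\max_{z\in\mathscr Z}U(z),\qquad U(z)=\mu^\top z-\tfrac12\|z\|_\Sigma^2 .
$$

A risk aversion $\gamma>0$ reduces to this case on multiplying both the weights and the excess utility by $\gamma$. A portfolio $z\in\mathscr Z$ is $\varepsilon$-optimal if $u^*-U(z)\le\varepsilon$.

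We say that a centered vector $V$ has kurtosis at most $\kappa$ if $\mathrm E(v^\top V)^4\le\kappa\,[\mathrm E(v^\top V)^2]^2$ for all $v$.

**Assumption 1** The vectors $r(X)-\mu$ and $Y-r(X)$ have kurtosis at most $\kappa$, where $\kappa\ge3$, and $\Sigma+\Gamma$ is nonsingular.

**Assumption 2** The set $\mathscr Z$ is closed and convex, contains $0$, and has nonempty interior.

Any $Y$ with finite fourth moments meets the kurtosis condition for some $\kappa$, because norms on a finite-dimensional space are equivalent. Both feasible sets in the experiments of Wang et al. (2023) satisfy Assumption 2.

There is a basis in which the quadratic forms $\Gamma$ and $\Sigma$ are both diagonal. The ratios of their diagonal entries, in decreasing order, form the *noise profile* of the model. They lie in $[0,\infty]$, and they are the eigenvalues of $\Sigma^{-1}\Gamma$ when $\Sigma$ is invertible.

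Fix $\infty\ge a_1\ge\dots\ge a_K\ge0$. Let $\mathscr P(a)$ be the class of models that satisfy Assumption 1 and whose profile is at most $a$ coordinatewise. For finite $\theta>0$ and $\nu\ge0$, let $\mathscr P(a,\theta,\nu)$ be the subclass having an optimal portfolio $z^*$ with

$$
2u^*\le\theta,\qquad \|z^*\|_\Gamma^2\le\nu .
$$

When $\mathscr Z=\mathbb R^K$, the quantity $2u^*$ is the largest squared Sharpe ratio. First-order optimality gives

$$
u^*-U(z)\ge\tfrac12\|z-z^*\|_\Sigma^2,\qquad z\in\mathscr Z.\tag{2}
$$

Taking $z=0$ shows that $\|z^*\|_\Sigma^2\le\theta$. There is thus no loss in assuming $\nu\le a_1\theta$.

A *procedure* learns about the model through calls of unit cost. An outer call draws and reveals a new scenario. An inner call draws a new payoff vector conditional on any scenario drawn so far. The choice of call may be randomized and may depend on everything already observed. Throughout, $c$ and $C$ denote positive universal constants.

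## 3 A SIMULATION METHOD

### 3.1 An Unbiased Covariance Estimator of Minimax Order

In each of $n\ge2$ scenarios, draw two batches of $m$ payoffs, with averages $A_i$ and $A_i'$. Define

$$
\widetilde\Sigma_{n,m}=\frac1{2(n-1)}\sum_{i=1}^n\Big[(A_i-\bar A)(A_i'-\bar A')^\top+(A_i'-\bar A')(A_i-\bar A)^\top\Big].
$$

For $m=1$, this is the symmetrized estimator of Wang et al. (2023). We measure error by the relative risk

$$
R(\widehat\Sigma)=\mathrm E\big\|\Sigma^{-1/2}(\widehat\Sigma-\Sigma)\Sigma^{-1/2}\big\|_F^2 .
$$

The following theorem is proved in Sections A.2 and A.5.

**Theorem 1** Suppose that $T=\sum_ka_k<\infty$.

(a) The estimator $\widetilde\Sigma_{n,m}$ is unbiased. For a budget $N\ge2K(K+T)$, take $m=1+\lfloor T/K\rfloor$ and $n=\lfloor N/(3m)\rfloor$. Then it uses at most $N$ calls and, on $\mathscr P(a)$,

$$
R(\widetilde\Sigma_{n,m})\le384\,\kappa\,\frac{K(K+T)}N .
$$

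Every procedure with at most $N$ calls, biased or not, has risk at least $cK(K+T)/N$ on some model in $\mathscr P(a)$.

(b) Let $0<\eta\le1/12$, $0<\delta\le1/10$ and $B'=(1+a_1)(K+\log(1/\delta))/\eta^2$. With $C\kappa B'$ calls, one can construct a PSD estimator such that, on $\mathscr P(a)$, with probability at least $1-\delta$,

$$
|v^\top(\widehat\Sigma-\Sigma)v|\le\eta\,v^\top\Sigma v\quad\text{for all }v .
$$

Every procedure with this guarantee needs a budget of at least $cB'$.

In comparison, $R(\widetilde\Sigma_{n,1})\ge(K+T)^2/(2n)$ in a Gaussian model with profile $a$; see Section A.2. Two payoffs per scenario therefore lose a factor of order $1+T/K$.

### 3.2 The Optimization Procedure

We use two known robust estimators. Part (a) below is a relative-error form of the estimator of Depersin (2020), verified in Section A.1. Part (b) is Theorem 1 of Lugosi and Mendelson (2019).

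**Lemma 1** Let $L\ge1$.

(a) Let $\Delta$ be a random symmetric $K\times K$ matrix with PSD mean $S$ and $\mathrm E(v^\top\Delta v)^2\le\kappa'(v^\top Sv)^2$ for all $v$, where $\kappa'\ge1$. For $0<\eta\le1$, one can compute from $\lceil C\kappa'(K+L)/\eta^2\rceil$ independent copies a PSD matrix $\widehat S$ such that $S\preceq\widehat S\preceq(1+\eta)S$ with probability at least $1-e^{-L}$.

(b) From $n\ge CL$ independent copies of a vector with covariance matrix $S$, one can estimate its mean with squared Euclidean error at most $C(\operatorname{tr}S+L\lambda_{\max}(S))/n$, with probability at least $1-e^{-L}$.

From two independent scenarios with batch size $m$, form

$$
V=(A_1-A_2)/\sqrt2,\qquad V'=(A_1'-A_2')/\sqrt2 .
$$

Then $\mathrm E[VV^\top]=S_m:=\Sigma+\Gamma/m$ and $\mathrm E[VV'^\top]=\Sigma$. From two payoffs in one scenario, form $D=(Y-Y')/\sqrt2$, so that $\mathrm E[DD^\top]=\Gamma$.

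The procedure estimates curvature from a few scenarios with large batches, and gradients from many scenarios with smaller batches. The bias $\Gamma/\ell$ of a batch of size $\ell$ serves as a regularizer and is reduced gradually.

Set $z_0=0$ and $\varepsilon_j=(\theta/2)(17/18)^j$, and let $J$ be the first index with $\varepsilon_J\le\varepsilon$. For $j=0,\dots,J-1$, put

$$
\ell=\ell_j=1+\lfloor2\nu/\varepsilon_j\rfloor,\qquad L=L_j=\log(3\cdot2^{J-j}/\delta),
$$

and perform the following steps with fresh samples.

1. Apply Lemma 1(a), with $\eta=1$ and $\kappa'=8\kappa$, to copies of $VV^\top$ with batch size $\ell$, obtaining $H$. Do the same with $DD^\top$, obtaining $\widehat\Gamma$. If $H$ is singular, stop and return $z_j$.

2. Define $\psi(S)=\operatorname{tr}(H^{-1}S)+L\lambda_{\max}(H^{-1}S)$ and set
$$
m=\min\Big\{\ell,\ 1+\Big\lfloor\frac{\psi(\widehat\Gamma)}{K+L}\Big\rfloor\Big\}.
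$$

3. With batch size $m$, draw $\lceil C\kappa(K+L)(1+\theta+\nu/m)/\varepsilon_j\rceil$ copies of
$$
G=A_1-V\Big[\Big(1-\frac m\ell\Big)V'+\frac m\ell V\Big]^\top z_j .
$$
Apply Lemma 1(b) to the vectors $H^{-1/2}G$ and multiply the result by $H^{1/2}$, obtaining $\hat g$.

4. Let $z_{j+1}$ maximize $\hat g^\top(y-z_j)-\|y-z_j\|_H^2$ over $y\in\mathscr Z$.

The output is $z_J$. The procedure uses $\theta,\nu,\kappa,\varepsilon$ and $\delta$, but it does not need the profile.

### 3.3 Finite-Budget Analysis

Our main result is proved in Sections A.3 and A.5.

**Theorem 2** Let Assumption 2 hold, and suppose that $\nu\le a_1\theta$, $0<\varepsilon\le\theta/64$ and $0<\delta\le1/10$. Define $B$ by (1).

(a) On every model in $\mathscr P(a,\theta,\nu)$, with probability at least $1-\delta$, the procedure returns an $\varepsilon$-optimal portfolio after at most $C\kappa B$ calls.

(b) Suppose that a procedure makes at most $N$ calls and returns an $\varepsilon$-optimal portfolio with probability at least $1-\delta$ on every model in $\mathscr P(a,\theta,\nu)$. Then $N\ge cB$.

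Stopping the procedure after $C\kappa B$ calls shows that the minimax budget lies between $cB$ and $C\kappa B$. The lower bound allows the procedure to know $a$, to regress payoffs on scenarios, and to choose which scenarios to revisit.

The next proposition, proved in Section A.6, shows that the loss from small batches cannot be repaired by processing the payoffs differently.

**Proposition 1** Under the conditions of Theorem 2, consider a procedure that draws exactly $p$ payoffs in each of $n$ scenarios and uses only these payoffs. If it has the guarantee in Theorem 2(b), then

$$
np\ge\frac{c\,\nu}{p\,\varepsilon}\sum_{k=2}^K\min\Big\{a_k,\frac\nu\varepsilon\Big\}.
$$

The method of Wang et al. (2023), with or without its PSD correction, is of this type with $p=2$.

**Remark** We ask for $\varepsilon$-optimality because exact recovery, asserted in Proposition 2(b) of Wang et al. (2023), can fail. Take $Y=X\sim N((1/4,1/4)^\top,I_2)$ and the long-only feasible set. Then $z^*=(1/4,1/4)^\top$ is an interior point. It solves the sample problem only if the sample mean equals $\widetilde\Sigma_{n,1}z^*$, which has probability zero.

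## 4 IMPLEMENTATION ISSUES

The estimator in Lemma 1(a) is not known to be efficiently computable. At a fixed confidence level and with $a$ known, ordinary averages suffice. Put $p_j=(35/36)^{J-j}/1050$ and modify stage $j$ as follows.

- Let $H$ be twice the average of $\lceil C\kappa K/p_j\rceil$ copies of $VV^\top$ with batch size $\ell$. The matrix $\widehat\Gamma$ is not needed.
- Set $m=\min\{\ell,\,1+\lfloor K^{-1}\sum_k\min(a_k,\ell)\rfloor\}$.
- Let $\hat g$ be the average of $\lceil C\kappa K(1+\theta+\nu/m)/(p_j\varepsilon_j)\rceil$ copies of $G$.

The matrix $H$ is PSD by construction, so no semidefinite projection is required. The following result is proved in Section A.4.

**Proposition 2** Under the conditions of Theorem 2 with $\delta=1/10$, the modified procedure makes at most $C\kappa B$ calls. On $\mathscr P(a,\theta,\nu)$, it returns an $\varepsilon$-optimal portfolio with probability at least $9/10$.

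## 5 EXAMPLES

We evaluate the bounds analytically, with $\kappa$ fixed, $\delta=1/10$ and $\varepsilon\le\theta/64$.

- **Equal noise ratios.** Let all $a_k$ equal $a_0\ge1$, with $\theta\ge1$ and $\nu=a_0\theta$. The optimal budget has order $K\theta a_0/\varepsilon$. By Proposition 1, methods that use only two payoffs per scenario need at least $cK\theta a_0^2/\varepsilon$ calls. For an asset whose price is a Brownian motion, the noise ratio is the time remaining after the horizon divided by the horizon.

- **No bound on conditioning.** Let all $a_k=\infty$. The optimal budget has order $K(1+\theta)(1+\nu/\varepsilon)/\varepsilon$. It remains finite even though $\Sigma$ may be singular, in which case relative estimation of $\Sigma$ is not required.

- **Intermediate profiles.** Let $a_k=(K/k)^\alpha$ with fixed $\alpha>1$, and let $\theta=\nu=1$. Splitting the sum in (1) at $k=K\varepsilon^{1/\alpha}$ gives order $K\varepsilon^{-(2-1/\alpha)}$ for $\varepsilon\ge K^{-\alpha}$. Every exponent between one and two thus occurs.

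## 6 CONCLUSIONS

We have obtained matching upper and lower bounds for covariance estimation and MV optimization by two-level simulation, under bounded kurtosis and the stated restrictions on the parameters. The bounds are sharp in the dimension, the noise profile and the accuracy. For Theorems 1(b) and 2, they are also sharp in the confidence level. We have not determined the optimal dependence on $\kappa$, and the optimization procedure requires known bounds $\theta$, $\nu$ and $\kappa$.

## A APPENDIX

### A.1 Proof of Lemma 1(a)

Put $\alpha=\eta/8$. Split the sample into $n_1=\lceil C(K+L)\rceil$ blocks of size $\lceil16\kappa'/\alpha^2\rceil$, and let $\bar\Delta$ denote a block average. By Chebyshev's inequality, for each $v$,

$$
\mathrm P\big(|v^\top(\bar\Delta-S)v|>\alpha\,v^\top Sv\big)\le1/16 .
$$

We use two facts from Section 2 of Depersin (2020).

- The sets $\{A:v^\top Av>u\}$ and $\{A:v^\top Av<u\}$, indexed by $(v,u)$, form classes of VC dimension at most $CK$. This follows from Warren's bound for quadratic polynomials in $K+1$ parameters.
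- Suppose that every set in a class of VC dimension $d$ has probability at most $1/16$, and that $n_1\ge Cd$. With probability at least $1-e^{-n_1/128}$, no set in the class contains more than a quarter of $n_1$ independent sample points.

Hence, with probability at least $1-e^{-L}$, the median $q(v)$ of $v^\top\bar\Delta v$ over the blocks satisfies

$$
(1-\alpha)v^\top Sv\le q(v)\le(1+\alpha)v^\top Sv\quad\text{for all }v .
$$

Let $S'$ be the PSD matrix of least Frobenius norm that satisfies these inequalities in place of $S$, or the identity if there is none. Put $\beta=(1+\alpha)/(1-\alpha)$. On the above event, $\beta^{-1}S\preceq S'\preceq\beta S$. Since $\beta^2\le1+\eta$, we may take $\widehat S=\beta S'$. ∎

### A.2 Proof of the Upper Bounds in Theorem 1

We first bound the fourth moments. Fix $v$, put $e=v^\top(Y-r(X))$, and let $\bar e$ be the average of $m$ conditionally independent copies. By Jensen's inequality,

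$$
\mathrm E\bar e^4=\frac{\mathrm Ee^4+3(m-1)\mathrm E[(\mathrm E[e^2\mid X])^2]}{m^3}\le3\kappa\Big(\frac{\|v\|_\Gamma^2}m\Big)^2 .
$$

The Minkowski and Cauchy–Schwarz inequalities then give

$$
\mathrm E[v^\top(A_1-\mu)]^4\le(1+\sqrt3)^2\kappa\|v\|_{S_m}^4\le8\kappa\|v\|_{S_m}^4 .
$$

Thus $V$ and $V'$ have kurtosis at most $(8\kappa+3)/2\le8\kappa$. Similarly, $\mathrm E(v^\top D)^4\le2\mathrm Ee^4$, so $D$ has kurtosis at most $2\kappa$. For any convex combination $V''$ of $V$ and $V'$, it follows that

$$
\mathrm E[(u^\top V)^2(v^\top V'')^2]\le8\kappa\|u\|_{S_m}^2\|v\|_{S_m}^2.\tag{3}
$$

(a) The estimator is a U-statistic of order two with kernel $\Delta=(VV'^\top+V'V^\top)/2$. This kernel has mean $\Sigma$ by conditional independence, which proves unbiasedness. The variance of such a U-statistic is at most $2/n$ times that of its kernel (Hoeffding 1948). By (3),

$$
\mathrm{Var}(u^\top\widetilde\Sigma_{n,m}v)\le16\kappa\|u\|_{S_m}^2\|v\|_{S_m}^2/n .
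$$

Summing over the columns $u,v$ of $\Sigma^{-1/2}$ gives $R\le16\kappa(K+T/m)^2/n$. The stated choices satisfy $T/m\le K$, $m\le(K+T)/K$, $n\ge\max\{2,N/(6m)\}$ and $n(1+2m)\le N$. The upper bound follows.

(b) Take $m=1+\lfloor a_1\rfloor$, so that $S_m\preceq2\Sigma$. By (3), Lemma 1(a) applies to $\Delta$ with $\kappa'=32\kappa$ and $L=\log(1/\delta)$. Each copy costs $2+4m$ calls, which gives the claim. ∎

For the comparison after Theorem 1, let $r(X)\sim N(0,I)$, with independent Gaussian noise of covariance $\operatorname{diag}(a)$. The covariance formula for Wishart matrices shows that entry $(k,l)$ of $\widetilde\Sigma_{n,1}$ has variance

$$
\frac{(S_1)_{kk}(S_1)_{ll}+(S_1)_{kl}^2+\Sigma_{kk}\Sigma_{ll}+\Sigma_{kl}^2}{2(n-1)} .
$$

The sum of these variances is at least $(K+T)^2/(2n)$.

### A.3 Proof of Theorem 2(a)

**Lemma 2** Let $\Phi$ be a quadratic function with Hessian $M\succ0$. Let $z,z^*\in\mathscr Z$ and $h=z^*-z$. Suppose that $H\succeq M$, $\|h\|_H^2\le3\|h\|_M^2$ and $\hat g=-\nabla\Phi(z)+e$. If $z^+$ maximizes $\hat g^\top(y-z)-\|y-z\|_H^2$ over $\mathscr Z$, then

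$$
\Phi(z^+)\le\tfrac89\Phi(z)+\tfrac19\Phi(z^*)+\|e\|_{H^{-1}}^2 .
$$

*Proof.* Put $g=-\nabla\Phi(z)$ and $d=z^+-z$. We use Young's inequality, then the feasibility of $z+h/9$, and then Young's inequality again:

$$
\begin{aligned}
\Phi(z)-\Phi(z^+)&=g^\top d-\tfrac12\|d\|_M^2\\
&\ge\hat g^\top d-\|d\|_H^2-\tfrac12\|e\|_{H^{-1}}^2\\
&\ge\tfrac19\hat g^\top h-\tfrac1{81}\|h\|_H^2-\tfrac12\|e\|_{H^{-1}}^2\\
&\ge\tfrac19g^\top h-\tfrac1{54}\|h\|_H^2-\|e\|_{H^{-1}}^2 .
\end{aligned}
$$

Now substitute $g^\top h=\Phi(z)-\Phi(z^*)+\frac12\|h\|_M^2$ and $\|h\|_H^2\le3\|h\|_M^2$. ∎

*Accuracy.* Define

$$
\Phi_j(z)=u^*-U(z)+\frac{\|z\|_\Gamma^2}{2\ell_j}.
$$

Its Hessian is $M=S_{\ell_j}\succ0$. Moreover, $\Phi_{j+1}\le\Phi_j$ and $\Phi_j(z^*)\le\varepsilon_j/4$. We show by induction that $\Phi_j(z_j)\le\varepsilon_j$, except on events of total probability at most $\delta$. This holds at $j=0$ because $u^*\le\theta/2$.

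Condition on the earlier stages and assume the bound at stage $j$. By (2), $\|z_j\|_\Sigma\le\sqrt\theta+\sqrt{2\varepsilon_j}\le2\sqrt\theta$. Also, $\|z_j\|_\Gamma^2\le2\ell\varepsilon_j\le\theta+4\nu$. Therefore $\|z_j\|_{S_m}^2\le5(\theta+\nu/m)$.

Since $(1-m/\ell)\Sigma+(m/\ell)S_m=M$, we have $\mathrm EG=\mu-Mz_j=-\nabla\Phi_j(z_j)$. By (3),

$$
\mathrm{Cov}(G)\preceq\big(2+16\kappa\|z_j\|_{S_m}^2\big)S_m\preceq80\kappa(1+\theta+\nu/m)S_m.\tag{4}
$$

With probability at least $1-2e^{-L}$, Step 1 gives $M\preceq H\preceq2M$ and $\Gamma\preceq\widehat\Gamma\preceq2\Gamma$. The function $\psi$ is monotone, subadditive and positively homogeneous, and $\psi(\Sigma)\le\psi(M)\le K+L$.

If $m=\ell$, then $S_m=M$. Otherwise, $m\ge\psi(\Gamma)/(K+L)$. In both cases, $\psi(S_m)\le2(K+L)$. By (4) and Lemma 1(b), a sufficiently large constant in Step 3 ensures that

$$
\|\hat g-\mathrm EG\|_{H^{-1}}^2\le\varepsilon_j/36
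$$

with probability at least $1-e^{-L}$. Lemma 2 now yields

$$
\Phi_{j+1}(z_{j+1})\le\big(\tfrac89+\tfrac1{36}+\tfrac1{36}\big)\varepsilon_j=\varepsilon_{j+1}.
$$

The failure probabilities sum to $\sum_j3e^{-L_j}\le\delta$. Outside the failure events, $u^*-U(z_J)\le\Phi_J(z_J)\le\varepsilon$.

*Cost.* We work outside the same events. Put $\bar a_k=1+\min\{a_k,\nu/\varepsilon\}$. Simultaneous diagonalization shows that the $k$th largest eigenvalue of $M^{-1}\Gamma$ is at most $\min\{a_k,\ell\}$. This is at most $2\bar a_k$, because $\varepsilon_j>\varepsilon$. Since $H\succeq M$,

$$
(K+L)m\le K+L+2\psi(\Gamma)\le5\Big(\sum_k\bar a_k+L\bar a_1\Big).
$$

Step 1 costs at most $C\kappa(K+L)\ell\le C\kappa(K+L)(\theta+\nu)/\varepsilon_j$. Step 3 costs at most $C\kappa(K+L)[m(1+\theta)+\nu]/\varepsilon_j$. Stage $j$ therefore costs at most

$$
\frac{C\kappa}{\varepsilon_j}\Big(\sum_kw_k+L_jw_1\Big).
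$$

With $i=J-j$, we have $\varepsilon_j>\varepsilon(18/17)^{i-1}$ and $L_j\le2i\log(1/\delta)$. Summing over $i\ge1$ gives $C\kappa B$. ∎

### A.4 Proof of Proposition 2

We repeat the induction of Section A.3, using the following consequence of Theorem 3.1 in Oliveira (2013). For independent copies of a centered vector in $\mathbb R^K$ with covariance $M$ and kurtosis at most $8\kappa$, the empirical second moment of $n\ge C\kappa(K+\log(2/p))$ copies dominates $M/2$ with probability at least $1-p$.

Thus $H\succeq M$, except with probability $p_j$. The vector $h=z^*-z_j$ is fixed given the earlier stages. Chebyshev's inequality therefore gives $\|h\|_H^2\le3\|h\|_M^2$, except with probability $p_j$.

The choice of $m$ ensures that $\operatorname{tr}(M^{-1}S_m)\le2K$. By (4) and Markov's inequality, $\|\hat g-\mathrm EG\|_{M^{-1}}^2\le\varepsilon_j/36$, except with probability $p_j$. Since $H^{-1}\preceq M^{-1}$, Lemma 2 completes the induction step. The total failure probability is at most $3\sum_jp_j\le1/10$.

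Stage $j$ costs at most $C\kappa\sum_kw_k/(p_j\varepsilon_j)$. Since $p_j\varepsilon_j\ge c\varepsilon(35/34)^{J-j}$, the total cost is at most $C\kappa B$. ∎

### A.5 Proof of the Lower Bounds

**Lemma 3** Let models $P_\omega$ be indexed by $\omega\in\{-1,1\}^d$, and put $v_\omega=(\omega_kq_k)_k$. Suppose that flipping $\omega_k$ changes the conditional law of any call, given the past, by at most $q_k^2/\pi_k$ in Kullback–Leibler (KL) divergence. Consider estimators $\hat v$ based on at most $N$ calls.

(a) If $Nq_k^2/\pi_k\le1/2$ for all $k$, then, for uniform $\omega$,

$$
\mathrm E|\hat v-v_\omega|^2\ge|q|^2/4,\qquad \mathrm P\big(|\hat v-v_\omega|^2>|q|^2/8\big)\ge1/7 .
$$

(b) Suppose that such a family exists for every $q$ with $|q|^2=8\rho$. Suppose also that, in each family, some estimator satisfies $|\hat v-v_\omega|^2\le\rho$ with probability at least $1-\delta\ge9/10$ for every $\omega$. Then

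$$
N\ge\frac c\rho\Big(\sum_k\pi_k+\max_k\pi_k\,\log\frac1\delta\Big).
$$

*Proof.* By the chain rule, flipping $\omega_k$ changes the law of the whole record by at most $Nq_k^2/\pi_k$ in KL divergence.

In (a), Pinsker's inequality shows that the sign of $\omega_k$ is estimated wrongly with probability at least $1/4$. Let $Q$ be the sum of $q_k^2$ over the wrong signs. Then $Q\le|\hat v-v_\omega|^2$, $0\le Q\le|q|^2$ and $\mathrm EQ\ge|q|^2/4$. Both claims follow.

For (b), first take $q_k^2$ proportional to $\pi_k$. Since $1/7>\delta$, part (a) forces $N>\sum_k\pi_k/(16\rho)$. Next, let $q$ have a single nonzero coordinate $k$. The estimator then determines $\omega_k$ with error probability at most $\delta$. The Bretagnolle–Huber inequality gives $8N\rho/\pi_k\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$. ∎

*Test models.* Let $\xi$ be a vector of independent random signs, and let $\zeta$ be an independent standard normal vector. The scenario always records $\xi$. An *underlying* asset $l$ has $Y_l=r_l=\xi_l+\text{constant}$. A *derivative* asset $k$ has $r_k=\zeta_k+f_k(\xi)$, with $f_k$ affine, and a finite parameter $b_k\ge0$.

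- If $b_k\ge1$, the scenario records $\zeta_k$, and $Y_k$ is $r_k$ plus independent $N(0,b_k)$ noise.
- If $b_k<1$, the scenario records $r_k$, and $Y_k=r_k$.

These models have kurtosis at most $3$ and nonsingular $\Sigma$. When a portfolio is described by its exposures to $\zeta$ and $\xi$, both quadratic forms are diagonal. The profile therefore consists of the numbers $b_k\mathbb 1\{b_k\ge1\}$ and zeros.

Put $\sigma_k^2=\max\{1,b_k\}$. Suppose that only $f_k$ changes, by at most $x$ in absolute value. Then only inner calls are affected if $b_k\ge1$, and only outer calls otherwise. In either case, whichever scenario the procedure selects,

$$
\text{the KL divergence per call is at most }x^2/(2\sigma_k^2).\tag{5}
$$

*Lower bound in Theorem 1(a).* Take $\lceil K/2\rceil$ derivatives with $b_k=a_k$, and $\lfloor K/2\rfloor$ underlying assets. Let $f(\xi)=W\xi$, where $W_{kl}=\omega_{kl}\sigma_k/(2\sqrt N)$. By (5), a sign flip contributes at most $1/(2N)$ per call. Also,

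$$
\frac{K(K+T)}{48N}\le\|W\|_F^2\le\frac{K(K+T)}{8N}\le1 .
$$

The matrix $W$ is an off-diagonal block of $\Sigma$, and $\lambda_{\max}(\Sigma)\le(1+\|W\|_F)^2\le4$. Hence $R(\widehat\Sigma)\ge\mathrm E\|\widehat W-W\|_F^2/16$, where $\widehat W$ is the corresponding block of $\widehat\Sigma$. Lemma 3(a) proves the claim.

*Lower bound in Theorem 1(b).* Take one derivative with $b_1=a_1$, and $K-1$ underlying assets. Let $f_1(\xi)=v_\omega^\top\xi$, with $|q|^2=128\eta^2\le1$. Again $\lambda_{\max}(\Sigma)\le4$. After symmetrizing $\widehat\Sigma$ if necessary, the guarantee yields an estimate of $v_\omega$ with squared error at most $16\eta^2$. By (5), Lemma 3(b) applies with $\pi_k=\sigma_1^2/2\ge(1+a_1)/4$.

*Proof of Theorem 2(b).* We first take $\mathscr Z=\mathbb R^K$ and write a portfolio as $(x,v)\in\mathbb R\times\mathbb R^{K-1}$. In both families below, $|q|^2=32\varepsilon\le\theta/2$.

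**First family.** Let $s^2=\theta/2$ and $\beta=v_\omega/(1+s^2)$. The first asset is an underlying asset with return $s+\xi$. The other $K-1$ assets are derivatives with

$$
f_k(\xi)=\beta_k(1-s\xi),\qquad b_k=\min\{a_k,\nu/(32\varepsilon)\},\qquad k=1,\dots,K-1 .
$$

In terms of the exposure $y=x-s\beta^\top v$,

$$
U=sy+v_\omega^\top v-\tfrac12(y^2+|v|^2).
$$

The optimum is $y=s$ and $v=v_\omega$. It has $2u^*=s^2+|q|^2\le\theta$ and $\|z^*\|_\Gamma^2\le\sum_kb_kq_k^2\le\nu$, so the model lies in $\mathscr P(a,\theta,\nu)$.

An $\varepsilon$-optimal portfolio satisfies $|v-v_\omega|^2\le2\varepsilon$. Flipping $\omega_k$ changes $f_k$ by at most $2|q_k|(1+s)/(1+s^2)$. By (5), Lemma 3(b) applies with $\rho=4\varepsilon$ and $\pi_k=(1+s^2)\sigma_k^2/4$. Since $\sigma_k^2\ge\bar a_k/64$ and the $\bar a_k$ are nonincreasing,

$$
N\ge\frac{c(1+\theta)}\varepsilon\Big(\sum_{k=1}^K\bar a_k+\bar a_1\log\frac1\delta\Big).\tag{6}
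$$

**Second family.** Assume $\nu>0$, since otherwise (6) is the claim. Let $s^2=\theta$ and $\beta=v_\omega/s$, so that $|\beta|^2\le1/2$. The first asset is a derivative with $f_1(\xi)=s-\beta^\top\xi$ and $b_1=\nu/\theta\le a_1$. The others are underlying assets with returns $\xi_k$. Then

$$
U=sx-\tfrac12\big(x^2+|v-x\beta|^2\big).\tag{7}
$$

The optimum is $(s,v_\omega)$, with $2u^*=\theta$ and $\|z^*\|_\Gamma^2\le\nu$. By the Cauchy–Schwarz inequality,

$$
|v-v_\omega|^2\le(1+|\beta|^2)\big(|v-x\beta|^2+(x-s)^2\big)\le4(u^*-U).\tag{8}
$$

By (5), a flip contributes at most $2q_k^2/(\theta\sigma_1^2)\le2q_k^2/\nu$ per call. Lemma 3(b) gives $N\ge c\nu(K+\log(1/\delta))/\varepsilon$. Together with (6), this proves $N\ge cB$.

**General feasible sets.** In each family the optimum is $(x^\circ,v_\omega)$, where $x^\circ>0$ does not depend on $\omega$. Indeed, $x^\circ=s+s|q|^2/(1+s^2)$ in the first family and $x^\circ=s$ in the second.

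Choose an interior point $y_0\ne0$ of $\mathscr Z$. Complete it to a basis with vectors $y_1,\dots,y_{K-1}$ so short that $y_0+\sum_k\omega_kq_ky_k\in\mathscr Z$ for every $\omega$. Define the invertible linear map

$$
F(x,v)=(x/x^\circ)y_0+\sum_kv_ky_k ,
$$

and replace $Y$ by $F^{-\top}Y$. The portfolio $Fz$ now has the payoff that $z$ had before. The kurtosis, profile and KL divergences are unchanged, and every unconstrained optimum is feasible. The preceding arguments therefore apply to $F^{-1}$ of the procedure's output. ∎

### A.6 Proof of Proposition 1

Assume $\nu>0$. Modify the second family by making $\xi=(\xi_2,\dots,\xi_K)$ standard normal. Give the assets independent Gaussian inner noise with variances

$$
b_1=\frac\nu{2\theta},\qquad b_k=\min\Big\{\frac{a_k}2,\frac\nu{64\varepsilon}\Big\},\quad k\ge2 .
$$

Set $q_k=0$ whenever $b_k=0$; if this applies to every $k\ge2$, there is nothing to prove.

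Equations (7) and (8) still hold. Since $|\beta|^2\le1/2$, we have $\Sigma\succeq I/2$. As $b_k\le a_k/2$ for all $k$, the profile is at most $a$. Also, $\|z^*\|_\Gamma^2\le b_1\theta+\sum_kb_kq_k^2\le\nu$. The map $F$ handles the constraints as before.

Within a scenario, the average $\bar Y$ of the $p$ payoffs is sufficient for $\omega$. The deviations from it are independent of it and have a law free of $\omega$. The coordinates $\bar Y_k$, $k\ge2$, are independent $N(0,1+b_k/p)$ variables. Given these coordinates, $\bar Y_1$ is normal with mean

$$
s-\sum_{k\ge2}\frac{\beta_k\bar Y_k}{1+b_k/p}
$$

and with a variance that is free of $\omega$ and at least $b_1/p$. Flipping $\omega_k$ thus gives a KL divergence per scenario of at most

$$
\frac{2\beta_k^2}{(1+b_k/p)(b_1/p)}\le\frac{4p^2q_k^2}{\nu b_k}.
$$

Apply Lemma 3(b), counting each scenario as one call, with $\rho=4\varepsilon$ and $\pi_k=\nu b_k/(4p^2)$. It gives $n\ge c\nu\sum_{k\ge2}b_k/(p^2\varepsilon)$, as required. ∎
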